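# When Is Noisy Concept Learning Tractable? A Dichotomy for Approximate Fitting in Description Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

A description logic concept of size $k$ over a signature $\Sigma$ can be learned from $O(k\log|\Sigma|)$ noisy examples, but finding it is W[2]-hard in $k$. We determine on which data this barrier disappears. Call a class of interpretations *tame* if concepts of each fixed size have bounded VC-dimension on it, even after boundedly many arbitrary concept names are added. For every hereditary class and every fixed role depth, we prove a dichotomy. On a tame class, a fixed-parameter algorithm finds an $\mathcal{ALC}$ concept whose size depends only on $k$ and which makes at most $1+\epsilon$ times as many errors as the best concept of size $k$, for any number of outliers. On every other class, the task is **W[1]-hard** under randomized reductions, even without noise and with any computable increase in size. With boundedly many role names, the dichotomy extends to unbounded role depth if hypotheses may name bisimulation classes. Thus the signature can be removed from the exponent of the running time exactly when it can be removed from the sample complexity.

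## 1 INTRODUCTION

Concept learning in description logics (DLs) asks for a short expression that explains why some individuals of a knowledge base are labeled positive and others negative. Short expressions generalize, which motivates *bounded fitting*, the search for a consistent concept of small size [ten Cate et al., 2023, Funk et al., 2025, 2026]. Lu, Zhao, and Schmidt [2026] extended this approach to unreliable labels. Their problem ApxFit$(k,t)$ asks for a concept of size at most $k$ with at most $t$ errors.

Lu et al. prove that ApxFit is W[2]-hard in $k$, already for $t=0$. They ask for algorithms that are fixed-parameter tractable (FPT) in $t$, and for algorithms with approximation guarantees. For constant $k$, exhaustive search takes polynomial time. When $k$ is a parameter, their lower bound excludes both FPT in $k+t$ and any multiplicative approximation of the error. What remains is the question in their title: *which* data admit efficient learning under noise?

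Some sufficient conditions are known in related settings. Small decision trees can be found in FPT time when oppositely labeled examples differ in few features [Ordyniak and Szeider, 2021], also with few outliers [Gahlawat and Zehavi, 2024]. On nowhere dense structures, first-order concepts can be learned with additive error and enlarged hypotheses [van Bergerem et al., 2022]. Bounded VC-dimension makes Hitting Set approximable [Brönnimann and Goodrich, 1995], which covers noise-free disjunctions of concept names. In another direction, ten Cate [2026] classifies propositional learning problems by their connectives.

We give a condition on the data that is both necessary and sufficient. It is purely statistical, and it covers classes far outside the range of first-order methods. Its sufficiency is not a consequence of uniform convergence alone. A VC-bound allows us to work with few examples, but one example may have arbitrarily many successors and see the entire signature.

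**Contributions.**

1. **A statistical criterion.** We define tame classes, give examples, and characterize tameness by reachability for classes that are closed under deleting facts and have boundedly many role names (Section 3).
2. **Intractability outside tame classes.** On every hereditary class that is not tame, it is W[1]-hard to distinguish perfectly fittable data from data on which every much larger concept fails (Section 4.1).
3. **Tractability on tame classes.** With output size bounded in terms of $k$, fitting is FPT in $k+t$, and the minimum error has an FPT approximation scheme (Sections 4.2 and 5).
4. **The dichotomy.** Signature-independent sample complexity, FPT learning from clean data, and FPT learning from noisy data are equivalent (Section 4.3).

## 2 PRELIMINARIES

### 2.1 DESCRIPTION LOGICS

An interpretation $\mathcal I$ has a finite domain $\Delta$, a finite signature $\Sigma=(\Sigma_C,\Sigma_R)$ of concept and role names, and a set of *facts* $A(a)$ and $r(a,b)$. We write $r[X]$ for the set of $r$-successors of members of $X$.

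$\mathcal{ALC}$ concepts are built from $\top$, $\bot$ and concept names using $\neg,\sqcap,\sqcup,\exists r$, with the usual semantics. We read $\forall r.C$ as $\neg\exists r.\neg C$, cancel double negations, and identify a concept with its extension when $\mathcal I$ is clear. As in Lu et al. [2026], the *size* $\|C\|$ counts occurrences of names, $\top$ and $\bot$. The symmetric difference $C\triangle D$ has size $2\|C\|+2\|D\|$. The *depth* of a concept is the nesting depth of its role restrictions.

Let $\mathcal H_{k,d}$ consist of the concepts of size at most $k$ and depth at most $d$. Each is a Boolean formula with at most $k$ leaves, called its *atoms*. An atom is $\top$, $\bot$, a concept name, or $\exists r.D$ with $D\in\mathcal H_{k,d-1}$.

Examples form a list $E$ of labeled individuals of one interpretation, with repetitions allowed. Separate interpretations can be merged by disjoint union. We write $\mathrm{disagree}(C,E)$ for the number of errors of $C$, and $\mathrm{opt}_{k,d}(E)$ for its minimum over $\mathcal H_{k,d}$. The size of $(\mathcal I,E)$ is $n$.

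**Prototypes.** Define families $\mathcal F_e$ and sets $[w]_e$ by induction. The set $[w]_e$ consists of the individuals that lie in the same members of $\mathcal F_e$ as $w$, where
$$\mathcal F_0=\Sigma_C,\qquad \mathcal F_e=\Sigma_C\cup\{\exists r.[w]_{e-1}: r\in\Sigma_R,\ w\in\Delta\}.$$
So $[w]_e$ is the depth-$e$ bisimulation class of $w$, and it is computable in polynomial time. Every concept of depth at most $e$ is a union of such classes.

An *extended concept* may use a *prototype* $[w]_e$ as an atom of size 1 and depth $e$. We write $\mathcal H^*_{k,d}$ for the extended concepts of size at most $k$ and depth at most $d$.

### 2.2 PAC LEARNING

An agnostic learner receives $\mathcal I$ and labeled individuals drawn from an unknown distribution. With probability $1-\delta$, its hypothesis must have risk at most $\epsilon$ above the best risk in $\mathcal H_{k,d}$.

We use three standard facts about a set family of VC-dimension $h$ [Shalev-Shwartz and Ben-David, 2014, Assouad, 1983].

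- *Uniform convergence.* With probability $1-\delta$, a sample of size $O((h+\log(1/\delta))/\epsilon^2)$ estimates the measure of every member within $\epsilon$. Conversely, learning needs $\Omega(h)$ examples.
- *Sauer's lemma.* The family has at most $(m+1)^h$ traces on $m$ points.
- *Duality.* The dual family has VC-dimension less than $2^{h+1}$.

### 2.3 PARAMETERIZED COMPLEXITY AND COMBINATORICS

We follow the terminology of Cygan et al. [2015], but allow algorithms and reductions to be randomized.

By greedy selection, a digraph with $N$ vertices and out-degree at most $D$ has an independent set of size at least $N/(2D+1)$, where loops are ignored.

All matrices have 0/1 entries and ordered rows and columns. A *window* consists of a set of rows and a set of columns, either of which may be empty. Two windows are *alike* if they have the same dimensions and entries. We use the Ramsey property of ordered bipartite graphs.

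**Theorem 2.1** (Nešetřil and Rödl, 1977). *For every matrix $M$ and every $c$ there is a matrix $M'$ with the following property. Whenever the windows of $M'$ are labeled with $c$ labels, $M'$ contains a copy of $M$ in which alike windows have equal labels.*

We call such a copy *homogeneous*. A family of concepts that shatters as many individuals as $M'$ has rows *realizes* $M'$: there are individuals $a_i$ and concepts $C_j$ in the family with $a_i\in C_j$ iff $M'_{ij}=1$.

## 3 THE APXFIT PROBLEM ON A CLASS OF DATA

**Definition 3.1.** A class $\mathcal D$ of interpretations is *hereditary* if it is closed under deleting individuals, forgetting names, and renaming both. An *$s$-expansion* of an interpretation adds at most $s$ fresh concept names, called *colors*, with arbitrary extensions. An *instance over $\mathcal D$* is a triple $(\mathcal I,E,k)$ in which $\mathcal I$ is a $k$-expansion of a member of $\mathcal D$.

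The structural assumption thus applies to all but a few concept names. This convention comes from monadic model theory [Baldwin and Shelah, 1985].

**Definition 3.2.** The class $\mathcal D$ is *$d$-tame* if there is a function $v$ such that, for all $s$, the VC-dimension of $\mathcal H_{s,d}$ is at most $v(s)$ in every $s$-expansion of every member of $\mathcal D$. It is *tame* if it is $d$-tame for all $d$.

**Proposition 3.3.** *Each of the following conditions implies tameness.*

1. *The signatures have bounded size.*
2. *Boundedly many role facts leave each individual, and the extensions of the concept names form a family of bounded VC-dimension.*
3. *The incidence graphs, which join each fact to its name and its individuals, form a nowhere dense class.*

*Proof.* In case 1 there are boundedly many concepts of each size.

In case 2, any $m$ individuals reach $O(m)$ individuals in $d$ steps. Only $O(m)$ role names occur there, and the concept names have polynomially many traces by Sauer's lemma. So $\mathcal H_{s,d}$ has polynomially many traces on the $m$ individuals and cannot shatter them for large $m$. (Funk et al. [2026] use this counting for numerical features.)

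In case 3, a concept is one of boundedly many first-order formulas, with its names as parameters. Such formulas have bounded VC-dimension on colored nowhere dense graphs [Adler and Adler, 2014]. □

Case 1 allows arbitrary role graphs, and case 2 allows incidence graphs that are subdivisions of arbitrarily large cliques. Both therefore go beyond the monadically dependent classes studied for first-order model checking [Dreier et al., 2026].

In contrast, forests of depth one in which each leaf has a single concept name are not tame. Their roots and the concepts $\exists r.A_j$ realize every matrix. The next result, proved in Appendix B.2, shows that this kind of reachability is often the only obstacle.

**Proposition 3.4.** *Let $\mathcal D$ be closed under deleting facts and have boundedly many role names per member. Let $R_d(A)$ be the set of individuals with a directed path of length at most $d$ to the concept name $A$. Then $\mathcal D$ is tame iff, for every $d$, the families $\{R_d(A):A\in\Sigma_C\}$ have bounded VC-dimension on $\mathcal D$.*

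**Remark 3.5.** Even on tame classes, the output must be allowed to exceed size $k$. Hitting Set is W[1]-hard when the VC-dimension and its dual are both 2 [Bringmann et al., 2016]. Turn each set into a positive individual and each element into a concept name, and add a negative individual with no facts. A concept of size at most $k$ fits iff there is a hitting set of size at most $k$. These instances fall under case 2 of Proposition 3.3.

## 4 PARAMETERIZED COMPLEXITY

### 4.1 INTRACTABILITY OUTSIDE TAME CLASSES

**Theorem 4.1.** *Let $\mathcal D$ be hereditary and not $d$-tame. For every computable $g$ there is a computable positive function $\epsilon$ such that it is W[1]-hard, under randomized reductions, to distinguish the following instances over $\mathcal D$:*

- *Yes: some concept in $\mathcal H_{k,d}$ fits $E$ without error.*
- *No: every concept in $\mathcal H^*_{g(k),g(k)}$ makes more than $\epsilon(k)|E|$ errors.*

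*Proof sketch (full proof in Appendix A).* Theorem 2.1 turns unbounded shattering into a polynomial-time encoding of arbitrary matrices. We cannot control the other facts of this encoding, and a large concept might exploit them. We therefore hide a hard instance in a few random rows and columns of a large random matrix. A restriction argument shows that each prediction of a concept then depends on boundedly many hidden entries, which are too few to predict the label.

### 4.2 TRACTABILITY ON TAME CLASSES

**Theorem 4.2.** *Let $\mathcal D$ be $d$-tame. There are functions $f,g$, computable from $d$ and $v$, and randomized algorithms with the following behavior on instances over $\mathcal D$.*

1. *Given $t$, the first runs in expected time $f(k)^{t+1}n^{2d+O(1)}$. It returns $C\in\mathcal H_{g(k),d}$ with $\mathrm{disagree}(C,E)\le t$, or correctly reports that $\mathrm{opt}_{k,d}(E)>t$.*
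2. *Given $0<\epsilon\le1$, the second runs in expected time $f(k,\epsilon)\,n^{2d+O(1)}$. It returns $C\in\mathcal H_{g(k),d}$ that satisfies $\mathrm{disagree}(C,E)\le(1+\epsilon)\,\mathrm{opt}_{k,d}(E)$ with probability at least $0.9$.*

*If the output may lie in $\mathcal H^*_{g(k),d}$, the factor $n^{2d+O(1)}$ improves to $(|\Sigma_R|+1)^d\,n^{O(1)}$. The constants hidden in $O(1)$ are absolute.*

*Proof.* Theorem 5.1 supplies a procedure Fit with these dependencies on $n$. Given a list of examples, it returns either a fitting concept of size at most $g(k)$ or an *obstruction*: a sublist of at most $b=b(k)$ examples that no member of $\mathcal H_{k,d}$ fits.

For part 1, call Fit. If it returns an obstruction, branch on which of its examples to discard, down to depth $t$. Every member of $\mathcal H_{k,d}$ errs on every obstruction. So if $\mathrm{opt}_{k,d}(E)\le t$, some branch discards only errors of an optimal concept and ends with a concept.

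For part 2, build a search tree of depth $h=\lceil4b/\epsilon\rceil$. Each node holds a sublist $E'$, and the root holds $E$. A node performs two steps.

- Starting with $F=\emptyset$, call Fit on $E'\setminus F$ and add the returned obstruction to $F$. Repeat until Fit returns a concept $H$, and record $H$.
- If $F\ne\emptyset$, draw a uniform sample from $F$ and call Fit on every relabeling of it. For each concept $H'$ returned, create a child by deleting from $E'$ the examples of $F$ that $H'$ misclassifies.

Return the recorded concept with the fewest errors on $E$.

Fix an optimal $C^*\in\mathcal H_{k,d}$, and call the $t$ examples that it misclassifies *outliers*. The obstructions in $F$ are disjoint, so $F$ contains $o\ge|F|/b$ outliers. When the sample is relabeled by $C^*$, Fit must return some $H'$ that agrees with $C^*$ on the sample.

By uniform convergence, a sample size depending only on $k$ and $\epsilon$ ensures that, with probability at least $1-1/(10h)$, the concepts $H'$ and $C^*$ differ on at most $\epsilon|F|/(4b)\le\epsilon o/4$ examples of $F$. The corresponding child then deletes $o'\ge o/2$ outliers and at most $\epsilon o'/2$ other examples.

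Follow these children from the root. With probability at least $0.9$, all samples on this branch behave as described. Each node with $|F|>\epsilon t/2$ deletes more than $\epsilon t/(4b)$ outliers, so some node on the branch has $|F|\le\epsilon t/2$. Its concept errs only on $F$ and on deleted examples. It therefore makes at most $\epsilon t/2+t+\epsilon t/2$ errors. The size of the tree depends only on $k$ and $\epsilon$. □

### 4.3 SUMMARY

**Corollary 4.3** (Dichotomy). *Assume that W[1]-hard problems have no randomized FPT algorithms. Let $\mathcal D$ be hereditary, fix $d$, and suppose that the bound $v$ of Definition 3.2 can be taken computable if it exists. The following are equivalent for instances over $\mathcal D$, where $g$ ranges over computable functions.*

1. *$\mathcal D$ is $d$-tame.*
2. *$\mathcal H_{k,d}$ is agnostically learnable, with no time bound, from a number of examples that depends only on $k,\epsilon,\delta$.*
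3. *Whenever $\mathrm{opt}_{k,d}(E)=0$, a fitting concept of size at most $g(k)$ can be found in FPT time.*
4. *A concept of size at most $g(k)$ with at most $(1+\epsilon)\,\mathrm{opt}_{k,d}(E)$ errors can be found in time FPT in $k+1/\epsilon$.*
5. *$\mathcal H_{k,d}$ is agnostically learnable by concepts of size at most $g(k)$, in time FPT in $k+1/\epsilon+1/\delta$.*

*If $\mathcal D$ has boundedly many role names per member, the same holds without a depth bound, with "tame" in item 1 and extended concepts of size and depth at most $g(k)$ as outputs.*

*Proof.* Items 1 and 2 are equivalent by Section 2.2. Item 1 implies items 3 and 4 by Theorem 4.2. For item 5, take $g(k)\ge k$ and draw enough examples to estimate all risks in $\mathcal H_{g(k),d}$ within $\epsilon/3$. Then run the approximation scheme with accuracy $\epsilon/3$, repeat it $O(\log(1/\delta))$ times, and keep the best result.

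Each of items 3–5 solves the problem in Theorem 4.1, and so implies item 1. For item 5, use the uniform distribution on $E$ and accuracy $\epsilon(k)$. For the last statement, apply the final part of Theorem 4.2 with $d=k$. □

Table 1: Fitting on a hereditary class with output size bounded in terms of $k$.

| Setting | Tame ($d$-tame in the first row) | Otherwise |
|---|---|---|
| Fixed depth $d$, any signature, $\mathcal{ALC}$ output | FPT in $k+t$; FPT approximation scheme | W[1]-hard for $t=0$ |
| Any depth, boundedly many role names, prototypes allowed | FPT in $k+t$; FPT approximation scheme | W[1]-hard for $t=0$ |

## 5 A FITTING ALGORITHM FOR TAME CLASSES

Fix a $k$-expansion $\mathcal I$ of a member of a $d$-tame class. A quantity is *bounded* if it has an upper bound computable from $k$, $d$, $v$ and any arguments that we mention. The algorithm has two modes. In *plain mode* it outputs $\mathcal{ALC}$ concepts, and in *prototype mode* it outputs extended concepts.

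**Theorem 5.1.** *For each $e\le d$ there are bounded numbers $g_e,m_e$ and a randomized procedure $\mathrm{Fit}_e$ that, given a list of examples, returns one of the following:*

- *a concept of size at most $g_e$ and depth at most $e$ that fits the list;*
- *a sublist of at most $m_e$ examples that no member of $\mathcal H_{k,e}$ fits.*

*The answer is always correct. Up to a bounded factor, the expected time is $n^{2e+O(1)}$ in plain mode and $(|\Sigma_R|+1)^e n^{O(1)}$ in prototype mode.*

We write $\mathrm{Fit}_e(P,N)$ for the call with positive set $P$ and negative set $N$. The procedures are built in the order $\mathrm{Fit}_0,\mathrm{List}_0,\mathrm{Fit}_1,\mathrm{List}_1,\ldots$, where $\mathrm{List}_e$ is defined in Section 5.2.

Both modes use prototypes internally, so we need a VC-bound for extended concepts. It is proved in Appendix B.1. Prototypes always refer to $\mathcal I$, also after colors are added.

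**Lemma 5.2.** *In every $s$-expansion of $\mathcal I$, the VC-dimension of $\mathcal H^*_{s,d}$ is at most a number $v^*(s)$ that is bounded in terms of $s$.*

### 5.1 BAG SYSTEMS

Fix individuals $a_1,\ldots,a_m$, not necessarily distinct. The sets $\{a_i\}$ form a *bag system* of level 0. If $(B_i)_{i\le m}$ is a bag system of level $\ell$, then so is $(B_i\cap U)_i$ for every $U\subseteq\Delta$, and $(r[B_i])_i$ is a bag system of level $\ell+1$. A system of level $\ell$ therefore comes with sets $U_0,\ldots,U_\ell$ and role names $r_1,\ldots,r_\ell$ such that, for every set $G$,
$$B_i\cap G\neq\emptyset\iff a_i\in U_0\sqcap\exists r_1.\big(U_1\sqcap\cdots\exists r_\ell.(U_\ell\sqcap G)\big).\tag{1}$$

The system is *$\theta$-light* if every individual lies in at most $\theta m$ bags. We consider partitions of $\Delta$ in which each bag is a union of cells. A set *splits* a cell if it contains some but not all of the cell. It *cuts* $B_i$ if it splits a cell inside $B_i$.

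**Lemma 5.3.** *For all $s$ and $\eta>0$ there is $\theta>0$, independent of $m$, with the following property. Take a $\theta$-light system of level $\ell\le d$, and repeatedly refine a partition by a member of $\mathcal H^*_{s,d-\ell}$ that cuts more than $\eta m$ bags. Then the number of steps is bounded in terms of $s$ and $m$.*

*Proof.* Let $q=v^*(4s+2d+2)+1$ and $\theta=\eta/(3q2^q)$, and suppose that there are very many steps.

*Step 1: A grid of witnesses.* By pigeonhole, many of the concepts used, say $F_1,F_2,\ldots$, cut the bags with the same index set $T$, where $|T|>\eta m$. A later concept splits a cell on which each earlier one is constant. So for $x<y$ and $i\in T$ we can choose $w_i^{xy}\in B_i\cap(F_x\triangle F_y)$.

Label each triple $x<y<z$ by the truth values of $w_i^{xy}\in F_z$ and $w_i^{yz}\in F_x$ for all $i\in T$. There are at most $4^m$ labels. By Ramsey's theorem we may pass to a subsequence of length $2^{q+1}$ on which the label is constant. For $j\le2^q$, put
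$$G_j=F_{2j-1}\triangle F_{2j},\qquad w_{ij}=w_i^{2j-1,2j}.$$
Then $w_{ij}\in G_j$. For $l\ne j$, the indices $2l-1$ and $2l$ lie on the same side of the pair $2j-1,2j$, so $w_{ij}\notin G_l$.

*Step 2: Removing overlaps.* On $T$, draw an arc from $i$ to $i'$ if some $w_{ij}$ lies in $B_{i'}$. The out-degree is at most $2^q\theta m$, and $\theta m\ge1$ because some bag is nonempty. There is therefore an independent set of size at least $\eta m/(3\cdot2^q\theta m)=q$. Let $Q$ be one of size $q$.

*Step 3: Shattering.* List the subsets of $Q$ as $S_1,\ldots,S_{2^q}$, and let $Z=\{w_{ij}:i\in S_j\}$. For $i\in Q$, the bag $B_i$ meets $Z\sqcap G_j$ iff $i\in S_j$. Add $Z,U_0,\ldots,U_\ell$ as colors. By (1), the individuals $a_i$ with $i\in Q$ are distinct and are shattered by extended concepts of size at most $4s+2d+2$ and depth at most $d$. This contradicts the choice of $q$. □

### 5.2 CANDIDATE LISTS

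Lemma 5.3 bounds the number of refinements, but does not say how to find a concept that cuts many bags. The next proof does this recursively. Once the members of $\mathcal F_e$ cut few bags, the search descends to a bag system that is again light where it matters.

**Lemma 5.4.** *Suppose that $\mathrm{Fit}_0,\ldots,\mathrm{Fit}_e$ are available. For each $\gamma>0$ there are $\theta_e(\gamma)>0$, independent of $m$, and a procedure $\mathrm{List}_e$ with the following behavior. Its input is any bag system $(B_i)$ of level at most $d-e$. Let $W$ be the set of individuals that lie in at most $\theta_e(\gamma)m$ bags. The output is a list of concepts of size at most $g_e$ and depth at most $e$, whose length is bounded in terms of $m$ and $\gamma$. Every $D\in\mathcal H_{k,e}$ with $D\subseteq W$ agrees with some concept in the list on all but at most $\gamma m$ bags.*

*Proof.* We use induction on $e$. Put $\gamma'=\gamma/(2k)$. If $e=0$, let $\eta=\gamma'$ and $s=1$. Otherwise let $\eta=\min\{\gamma',\theta_{e-1}(\gamma')\}$ and $s=g_{e-1}+1$. Let $\theta_e(\gamma)$ be the value that Lemma 5.3 gives for $s$ and $\eta$. The system $B'_i=B_i\cap W$ is $\theta_e(\gamma)$-light, and cuts below refer to it.

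*Refinement.* Start with the partition of $\Delta$ by membership in the bags $B'_i$. The *pool* of a partition consists of $\mathcal F_e$ and, if $e\ge1$, all concepts $\exists r.D'$ obtained as follows. Choose a role name $r$ and a union of cells $U$. Then take $D'$ from the output of $\mathrm{List}_{e-1}$ on the system $(r[B'_i\cap U])_i$, with accuracy $\gamma'$.

While a pool member cuts more than $\eta m$ bags, refine by it and recompute the pool. By Lemma 5.3, the numbers of steps and cells are bounded in terms of $m$ and $\gamma$.

*Claim: at termination, every member of $\mathcal H_{k,e}$ cuts at most $\gamma m$ bags.* A Boolean combination can cut a bag only if one of its atoms does. So it suffices to show that each atom cuts at most $2\gamma'm$ bags. This is clear for $\top$, $\bot$ and concept names. Consider $\exists r.D$ with $D\in\mathcal H_{k,e-1}$, and let $U$ be the union of the cells that it splits.

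Suppose that $w\in D$ lies in $r[B'_i\cap U]$. Then $\exists r.[w]_{e-1}$ meets a cell inside $B'_i\cap U$. It does not contain that cell, because it is a subset of $\exists r.D$. So this pool member cuts $B'_i$. It follows that each $w\in D$ lies in at most $\eta m\le\theta_{e-1}(\gamma')m$ of the bags $r[B'_i\cap U]$.

By induction, the pool contains some $\exists r.D'$ such that $D'$ agrees with $D$ on all but at most $\gamma'm$ of those bags. For each index $i$ with agreement, $\exists r.D'$ and $\exists r.D$ coincide on $B'_i\cap U$. If the latter cuts $B'_i$, then so does the former. Thus $\exists r.D$ cuts at most $\gamma'm+\eta m\le2\gamma'm$ bags, which proves the claim.

*Output.* For all unions of cells $P$ and $N$, call $\mathrm{Fit}_e(P,\,N\cup(\Delta\setminus W))$, and list the concepts returned.

Given $D\in\mathcal H_{k,e}$ with $D\subseteq W$, let $P$ be the union of the cells inside $D$, and $N$ the union of the cells disjoint from $D$. Then $D$ fits this call, so the call returns a concept. That concept agrees with $D$ outside $W$ and on every bag $B'_i$ that $D$ does not cut. For these indices it agrees with $D$ on all of $B_i$. □

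### 5.3 WEAK LEARNING AND BOOSTING

**Lemma 5.5.** *Let $e\le d$, and suppose that $\mathrm{Fit}_{e'}$ is available for all $e'<e$. There are a bounded number $s_e$, independent of $m$, and a procedure with the following behavior on $m$ examples. It returns a concept of size at most $s_e$ and depth at most $e$ with at most $m/10$ errors, or correctly reports that no member of $\mathcal H_{k,e}$ fits the examples.*

*Proof.* Let the examples have individuals $a_1,\ldots,a_m$, and put $\gamma=1/(10k)$. The *trace* of a concept $C$ is $\{i:a_i\in C\}$. For each $Y\subseteq[m]$ we search for one concept $C_Y$ whose trace differs from $Y$ in at most $\gamma m$ indices.

First try $\top$, $\bot$ and all concept names. If $e\ge1$, put $\theta=\theta_{e-1}(\gamma)$ and do the following for each role name $r$.

1. Let $N=r[\{a_i:i\notin Y\}]$. In plain mode, call $w$ *safe* if $\mathrm{Fit}_{e-1}(\{w\},N)$ returns a concept $D_w$. In prototype mode, call $w$ safe if $D_w=[w]_{e-1}$ is disjoint from $N$.
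2. Start with $U=\Delta$. While some safe $w$ lies in more than $\theta m$ of the bags $r[\{a_i\}\cap U]$, select $w$ and remove $\exists r.D_w$ from $U$. Each selection empties more than $\theta m$ bags, so the selected individuals $w_1,\ldots,w_p$ satisfy $p\le1/\theta$.
3. Run $\mathrm{List}_{e-1}$ with accuracy $\gamma$ on the final bags. For each $D'$ in its output, try $\exists r.(D'\sqcup D_{w_1}\sqcup\cdots\sqcup D_{w_p})$.

Suppose that $Y$ is the trace of $\exists r.D$ with $D\in\mathcal H_{k,e-1}$. Then $D\cap N=\emptyset$, so every $w\in D$ is safe in either mode. After step 2, each such $w$ lies in at most $\theta m$ bags. By Lemma 5.4, some $D'$ agrees with $D$ on all but at most $\gamma m$ bags.

Consider the concept tried for this $D'$. If $a_i\notin U$, then $a_i$ satisfies it, and $i\in Y$ because the sets $D_{w_j}$ avoid $N$. If $a_i\in U$, then $a_i$ satisfies it iff $a_i\in\exists r.D'$. Its trace thus differs from $Y$ in at most $\gamma m$ indices.

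So $C_Y$ is found whenever $Y$ is the trace of an atom of a member of $\mathcal H_{k,e}$. Finally, try all Boolean formulas with at most $k$ leaves over the at most $2^m$ concepts $C_Y$. If a member of $\mathcal H_{k,e}$ fits the examples, replacing its atoms gives a formula with at most $k\gamma m=m/10$ errors. We may take $s_0=k$ and $s_e=k(1+g_{e-1}\lceil1+1/\theta\rceil)$. □

*Proof of Theorem 5.1.* We use induction on $e$. By Lemma 5.2 and uniform convergence there is a bounded $m_e$ such that, under any distribution, $m_e$ random examples estimate the errors of all members of $\mathcal H^*_{s_e,d}$ within $1/10$ with probability at least $1/2$. This choice is not circular, because $s_e$ does not depend on the sample size.

*Boosting.* Give every example in the input list $E$ weight 1. In each round, draw $m_e$ examples according to the weights and apply Lemma 5.5. If it reports that no member of $\mathcal H_{k,e}$ fits, return the sample. Otherwise it gives a concept. If this concept has weighted error more than $1/5$, draw again; at most two draws are needed in expectation. Then double the weights of the examples that the concept misclassifies.

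After $R=\lceil15\log_2(|E|+1)\rceil$ rounds, the total weight is at most $|E|(6/5)^R\le2^{R/3}$. So each example is misclassified by at most a third of the $R$ concepts.

*Sparsification.* By duality, the sets of rounds whose concept contains a given individual form a family of bounded VC-dimension. A bounded random sample of the rounds therefore estimates all their frequencies within $1/7$ with probability at least $1/2$. In that case the majority vote of the sampled concepts fits $E$. Resample until it does. The vote is a concept of bounded size $g_e$ and depth at most $e$.

*Running time.* Let $\varphi_e$ and $\lambda_e$ bound the expected times of $\mathrm{Fit}_e$ and $\mathrm{List}_e$, and put $\rho=|\Sigma_R|+1$. All numbers of bags and all inverse accuracies that occur are bounded. Every recursive call to Fit has at most $2|\Delta|$ examples. So for some bounded $b$,
$$\lambda_e\le b\,(n^{O(1)}+\rho\lambda_{e-1}+\varphi_e),\qquad \varphi_e\le b\log n\,(n^{O(1)}+\rho\lambda_{e-1}+\rho n\varphi_{e-1}),$$
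where terms with index $-1$ vanish. The term $\rho n\varphi_{e-1}$ comes from the safety tests and is absent in prototype mode. Since $(\log n)^{e+1}/n$ is bounded, the stated times follow. □

### 5.4 DISCUSSION

**Relation to earlier techniques.** Learning $\exists r.D$ is a multiple-instance problem [Dietterich et al., 1997], from which we take the word "bag". The boosting step follows Freund [1995], and its sparsification by dual VC-dimension is due to Moran and Yehudayoff [2016]. Enumerating the relabelings of a sample to handle noise follows Hopkins et al. [2022]. The new algorithmic ingredient is the descent through light bag systems in Lemmas 5.3–5.5.

**Scope.** The bounds on $f$ and $g$ involve Ramsey numbers, so the algorithm is not proposed as a replacement for MAX-SAT solvers. It competes with the best small concept of any fragment of $\mathcal{ALC}$, but its output may use all Boolean connectives.

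## 6 CONCLUSION AND FUTURE WORK

On hereditary classes of data, in both settings of Table 1, the boundary for FPT learning of small concepts is the boundary for signature-independent sample complexity. Label noise does not move it.

Three questions remain open. First, at unbounded depth our algorithm needs prototypes and boundedly many role names, and we do not know whether either requirement can be dropped. Second, the lower bound uses a constant number of colors, so a classification without colors would need further arguments. Third, it would be useful to identify tame classes on which $g$ is polynomial.

## References

H. Adler and I. Adler. Interpreting nowhere dense graph classes as a classical notion of model theory. *Eur. J. Comb.*, 36, 2014.

P. Assouad. Densité et dimension. *Ann. Inst. Fourier*, 33(3), 1983.

J. T. Baldwin and S. Shelah. Second-order quantifiers and the complexity of theories. *Notre Dame J. Formal Log.*, 26(3), 1985.

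K. Bringmann, L. Kozma, S. Moran, and N. S. Narayanaswamy. Hitting Set for hypergraphs of low VC-dimension. In *Proc. ESA'16*, 2016.

H. Brönnimann and M. T. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.*, 14, 1995.

M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.

T. G. Dietterich, R. H. Lathrop, and T. Lozano-Pérez. Solving the multiple instance problem with axis-parallel rectangles. *Artif. Intell.*, 89, 1997.

J. Dreier, N. Mählmann, and S. Toruńczyk. First-order model checking on monadically dependent graph classes. arXiv:2611.08143, 2026.

U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

Y. Freund. Boosting a weak learning algorithm by majority. *Inf. Comput.*, 121(2), 1995.

M. Funk, J. C. Jung, and T. Voellmer. SAT-based bounded fitting for the description logic $\mathcal{ALC}$. In *Proc. ISWC'25*, 2025.

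M. Funk, J. C. Jung, and T. Voellmer. Bounded fitting for expressive description logics. arXiv:2605.07452, 2026.

M. Furst, J. B. Saxe, and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Math. Syst. Theory*, 17, 1984.

H. Gahlawat and M. Zehavi. Learning small decision trees with few outliers: A parameterized perspective. In *Proc. AAAI'24*, 2024.

M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. In *Proc. COLT'22*, 2022.

Karthik C. S., B. Laekhanukit, and P. Manurangsi. On the parameterized complexity of approximating dominating set. *J. ACM*, 66(5), 2019.

C. Lu, Y. Zhao, and R. A. Schmidt. When can we learn from noisy logical data? Parameterized complexity of approximate concept fitting in description logics. In *Proc. UAI'26*, PMLR 337:3979–3998, 2026.

S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM*, 63(3), 2016.

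J. Nešetřil and V. Rödl. Partitions of finite relational and set systems. *J. Comb. Theory A*, 22(3), 1977.

S. Ordyniak and S. Szeider. Parameterized complexity of small decision tree learning. In *Proc. AAAI'21*, 2021.

L. Scow. Characterization of NIP theories by ordered graph-indiscernibles. *Ann. Pure Appl. Log.*, 163(11), 2012.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

B. ten Cate. Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961, 2026.

B. ten Cate, M. Funk, J. C. Jung, and C. Lutz. SAT-based PAC learning of description logic concepts. In *Proc. IJCAI'23*, 2023.

S. van Bergerem, M. Grohe, and M. Ritzert. On the parameterized complexity of learning first-order logic. In *Proc. PODS'22*, 2022.

## A PROOF OF THEOREM 4.1

### A.1 ENCODING MATRICES

The first step is a finite version of the method of generalized indiscernibles; see Scow [2012].

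**Lemma A.1.** *Let $\mathcal D$ be hereditary and not $d$-tame. There is a constant $c$ such that from any $L\times L$ matrix $M$ with $L\ge2$ one can compute, in polynomial time, a $c$-expansion $\mathcal I_M$ of a member of $\mathcal D$, individuals $a_i$, and concepts $C_j\in\mathcal H_{c,d}$ with $a_i\in C_j$ iff $M_{ij}=1$.*

*Moreover, the individuals and names of $\mathcal I_M$ are denoted by a set of at most $L^c$ terms that depends only on $L$. The truth value of each equality or fact about given terms is a disjunction of at most $L^c$ functions, each depending on at most $c$ entries of $M$.*

*Proof.* There is $s$ such that every matrix is realized, in an $s$-expansion $\mathcal J$ of some member of $\mathcal D$, by individuals $a_i$ and concepts $D_j\in\mathcal H_{s,d}$.

*Terms.* Let $\sigma_{j,p}$ denote the $p$-th name occurring in $D_j$. If the $p$-th restriction $\exists r.D$ of $D_j$ exists and holds at $u$, let $f_{j,p}(u)$ be an $r$-successor of $u$ in $D$. Otherwise let $f_{j,p}(u)=u$. The individual terms of level 0 are the $a_i$. Those of level $\ell+1\le d$ are the $f_{j,p}(u)$ with $u$ of level $\ell$ and $p\le s$.

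*Templates.* An equality or fact about terms involves at most 2 rows and $2d+2$ columns. Call windows of at most these dimensions *small*. Label each small window by the syntactic shapes of its concepts, and by all true equalities and facts about the terms over its indices. In the label, replace each index by its rank within the window. All other windows get one further label. The number of labels depends only on $s$ and $d$.

By Theorem 2.1, every matrix has a homogeneous realization. Its *template* is the table that gives the label of a small window from its dimensions and entries. Apply this to a sequence of matrices whose $N$-th member contains every $N\times N$ matrix. There are finitely many templates, so one occurs infinitely often. Every matrix then has a realization with this template, which we build into the algorithm.

*Construction.* Take such a realization of $M$. Restrict $\mathcal J$ to the values of the individual terms and to the names $\sigma_{j,p}$. For $1\le\ell\le d$, add a color $\Lambda_\ell$ consisting of the values of the terms of level $\ell$, and regard $\Lambda_\ell$ as a further term. By heredity, the result $\mathcal I_M$ is an $(s+d)$-expansion of a member of $\mathcal D$.

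Obtain $C_j$ from $D_j$ by recursively replacing each restriction $\exists r.D$ that lies below $\ell$ other restrictions with $\exists r.(\Lambda_{\ell+1}\sqcap D)$. Consider a subconcept of $D_j$ below $\ell$ restrictions, and a term $u$ of level $\ell$. The subconcept holds at $u$ in $\mathcal J$ iff its translation holds at $u$ in $\mathcal I_M$. This follows by structural induction: a true restriction has its witness $f_{j,p}(u)$ in $\Lambda_{\ell+1}$, and the induction hypothesis applies to every member of $\Lambda_{\ell+1}$. Hence $a_i\in C_j$ iff $M_{ij}=1$.

The template determines each equality and each original fact from a small window of $M$. A fact $\Lambda_\ell(u)$ is a disjunction of equalities. This proves the second part of the lemma, and shows that $\mathcal I_M$ and the $C_j$ can be computed up to renaming. □

### A.2 RESTRICTING ROWS AND COLUMNS

In a *line restriction* of an $L\times L$ matrix of variables, each row and each column survives independently with probability $L^{-1/2}$. An entry stays *free* if both its row and its column survive. All other entries receive independent uniform bits. The next lemma adapts the argument of Furst, Saxe, and Sipser [1984] to these restrictions.

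**Lemma A.2.** *For all $c,h$ there are computable $T,L_0$ such that the following holds for $L\ge L_0$. Take a circuit of depth $h$ over the entries, with at most $L^c$ NOT gates and unbounded fan-in OR gates. With probability at least $0.99$ over a line restriction, every gate depends on at most $T$ free entries.*

*Proof.* Perform the restriction in $h$ rounds. In each round, every remaining line survives with probability $p=L^{-1/(2h)}$, and the entries that cease to be free receive uniform bits.

We claim that for all $w$ and $\alpha$ there is $T(w,\alpha)$ such that, for large $L$, one round turns any DNF of width $w$ into a function of at most $T(w,\alpha)$ entries, except with probability $L^{-\alpha}$. The lemma follows by treating one layer of gates per round, with $\alpha=c+1$ and a union bound. Indeed, an OR of functions of at most $w$ entries each is a DNF of width $w$.

We prove the claim by induction on $w$. Constant DNFs, including those of width 0, are trivial. So assume that all conjunctions are nonempty and satisfiable. Put $J=\lceil2^w(\alpha+2)\ln L\rceil$ and $b=2h(\alpha+2)$.

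A fixed set of at most $wJ$ entries lies on at most $2wJ$ lines. The probability that at least $b$ of these survive is at most $(2wJp)^b\le L^{-\alpha-1}$ for large $L$. Outside this event, at most $b^2$ of the entries stay free.

*Case 1: there are $J$ conjunctions on pairwise disjoint sets of entries.* Outside the event above, at least $J-b^2$ of them are assigned completely. Each is satisfied independently with probability at least $2^{-w}$. The probability that none is satisfied is at most $\exp(b^2)L^{-\alpha-2}$. Otherwise the DNF becomes constant.

*Case 2: there are no such conjunctions.* A maximal disjoint family gives a set $X$ of fewer than $wJ$ entries that meets every conjunction. There are at most $L^{\alpha'}$ assignments to $X$, for an integer $\alpha'$ depending only on $w$ and $\alpha$. Each assignment leaves a DNF of width at most $w-1$.

By induction, except with probability $L^{-\alpha-1}$, each of these DNFs becomes a function of at most $T'=T(w-1,\alpha+\alpha'+1)$ entries. If at most $b^2$ entries of $X$ stay free, then at most $2^{b^2}$ assignments remain possible. The original DNF then depends on at most $b^2+2^{b^2}T'$ entries.

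In both cases the failure probability is at most $L^{-\alpha}$ for large $L$. □

### A.3 A HARD DISTRIBUTION

Vector Sum asks whether given sets $V_1,\ldots,V_\kappa$ of vectors over $\mathbb F_2$ have a *zero-sum transversal*, that is, vectors $z_i\in V_i$ with sum zero. It is W[1]-hard in $\kappa$ by a standard reduction from Multicolored Clique. Use one set per pair of vertex classes and one vector per edge. For any two pairs that share a class, reserve a block of coordinates in which their edges write the binary name of their endpoint in that class.

Call the pairs $(i,z)$ with $z\in V_i$ *attributes*. The following construction combines hashing with the partition systems of Feige [1998], in the manner of Karthik et al. [2019].

**Lemma A.3.** *Given a Vector Sum instance and $T\ge1$, one can sample, in time FPT in $\kappa+T$, a pair $(x,y)$ consisting of a bit $x_{i,z}$ for each attribute and a label bit $y$, with the following properties. For a yes-instance, $y$ always equals the disjunction of $\kappa$ fixed attributes. For a no-instance, every function of at most $T$ attributes differs from $y$ with probability at least a computable $\beta(\kappa,T)>0$.*

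*Proof.* With probability $1/2$, output $x=0$ and $y=0$. Otherwise put $y=1$ and $b=\lceil\log_2(2T^\kappa)\rceil$. Choose a uniformly random linear map $\phi$ into $\mathbb F_2^b$, and uniformly random sets $Y_1,\ldots,Y_\kappa\subseteq\mathbb F_2^b$. If these sets have a zero-sum transversal, replace them all by $\emptyset$. Set $x_{i,z}=1$ iff $\phi(z)\notin Y_i$.

If $z_1,\ldots,z_\kappa$ sum to zero, then so do their images. Hence some $\phi(z_i)$ lies outside $Y_i$, which proves the first property.

For a no-instance, fix at most $T$ attributes, and let $S_i\subseteq V_i$ consist of their vectors. The sets $S_i$ have at most $T^\kappa$ transversals, all with nonzero sum. So with probability at least $1/2$, the sets $\phi(S_i)$ have no zero-sum transversal. With further probability $2^{-\kappa2^b}$ we choose $Y_i=\phi(S_i)$ for all $i$, and then all the fixed attributes are zero. The all-zero pattern therefore occurs with each label with probability at least $\beta=2^{-\kappa2^b-2}$. □

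### A.4 THE REDUCTION

**Parameters.** Given a Vector Sum instance, take $c$ from Lemma A.1 and put $k=c\kappa$ and $G=g(k)$. Every extended concept of size and depth at most $G$ over $\mathcal I_M$ has a *description*, in which names and individuals are given by terms. For large $L$ there are $L^{O(G)}$ descriptions, and they do not depend on $M$.

One circuit of depth $O(G)$ and size $L^{O(G)}$ over the entries of $M$ computes all the bits "$u\in H$", for terms $u$ and descriptions $H$. Facts have constant depth by Lemma A.1. The bit $u\in\exists r.D$ is a disjunction, over terms $u'$, of $r(u,u')\wedge u'\in D$. The bit $u\in[w]_e$ is a conjunction, over the polynomially many descriptions of members $F$ of $\mathcal F_e$, of $u\in F\leftrightarrow w\in F$.

Lemma A.2 gives a number $T$ for these circuits that depends only on $\kappa$, for fixed $\mathcal D$ and $g$. Take $\beta=\beta(\kappa,T)$ and put $\epsilon(k)=\beta/(4T+2)$. Let $L$ be the larger of four times the squared number of attributes and a sufficiently large computable function of $\kappa$.

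**Construction.** Draw a line restriction. With probability at least $0.99$, at least $\sqrt L/2$ rows and at least $\sqrt L/2$ columns survive. If not, output a trivial yes-instance.

Assign the attributes to distinct surviving columns. For each of the $m$ surviving rows $i$, draw an independent pair $(x,y)$ from Lemma A.3. Write $x$ into the assigned entries of row $i$, write zeros into its other free entries, and create the example $(a_i,y)$. This completes a matrix $M$. Output $\mathcal I_M$, these examples, and $k$. The construction takes FPT time and, since $k\ge c$, gives an instance over $\mathcal D$.

**Yes-instances.** Take the disjunction of the concepts $C_j$ for the $\kappa$ attributes in Lemma A.3. It belongs to $\mathcal H_{k,d}$ and fits every example.

**No-instances.** Fix a restriction with enough surviving lines for which the conclusion of Lemma A.2 holds, and fix a description $H$. Each bit "$a_i\in H$" depends on at most $T$ free entries. On the surviving rows, draw an arc from $i$ to $i'$ if one of the entries for $i$ lies in row $i'$. There is an independent set $Q$ with $|Q|\ge m/(2T+1)$.

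Condition on the samples in the rows outside $Q$. For $i\in Q$, the prediction of $H$ at $a_i$ is now a function of at most $T$ attributes of row $i$. The errors of $H$ on these rows are thus independent, and each has probability at least $\beta$. By the Chernoff bound,
$$\Pr\big[\mathrm{disagree}(H,E)\le\epsilon(k)\,m\big]\le\exp(-\beta|Q|/8)\le\exp\Big(-\frac{\beta\sqrt L}{16(2T+1)}\Big).$$
For large $L$, a union bound over the $L^{O(G)}$ descriptions gives total probability at most $0.01$. The output is therefore a no-instance with probability at least $0.97$. □

## B DEFERRED PROOFS

### B.1 PROOF OF LEMMA 5.2

We show by induction on $e\le d+1$ that, for all $s$, the VC-dimension is bounded for the members of $\mathcal H^*_{s,d}$ whose prototypes all have depth less than $e$. For $e=0$ the bound is $v(s+k)$.

For the step, let $q$ exceed the bound for $e$ at size $9s$. Let $M$ have $q$ rows and $3\cdot2^q$ columns, such that its *main* columns $2,5,8,\ldots$ list all 0/1 vectors. Suppose that, in an $s$-expansion, members of $\mathcal H^*_{s,d}$ with prototypes of depth at most $e$ shatter a sufficiently large set. Then such concepts $C_j$ realize the matrix $M'$ that Theorem 2.1 gives for $M$ and the number of labels below.

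List the depth-$e$ prototypes of $C_j$ as $P_j^1,\ldots,P_j^s$, padding with arbitrary ones. If $j<j'$ and $P_j^p\ne P_{j'}^p$, choose $F^p_{jj'}\in\mathcal F_e$ that contains one of these two classes and is disjoint from the other. Consider the windows with no rows and at most three columns. Label each by the equalities among its prototypes and by which of its chosen sets contain which of its prototypes, with columns named by rank. The number of labels depends only on $s$. Pass to a homogeneous copy of $M$.

Fix $p$, and add a color $Z^p$ for the union of the $P_j^p$ over the main columns. By homogeneity, the $P_j^p$ are either all equal or pairwise distinct. In the first case, $P_j^p=Z^p$. In the second case, for every main column $j$,
$$P_j^p=Z^p\sqcap\big(F^p_{j-1,j}\triangle F^p_{j,j+1}\big).$$
Indeed, $j$ is the second index of one chosen set and the first index of the other, so exactly one of them contains $P_j^p$. Any other main column $l$ lies on the same side of both index pairs, so the two sets agree on $P_l^p$.

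Substitute these expressions, which have size at most 9 and depth at most $e$, into the concepts of the main columns. The results have size at most $9s$ and depth at most $d$. They use at most $2s$ colors and only prototypes of depth less than $e$. They shatter $q$ individuals, a contradiction. □

### B.2 PROOF OF PROPOSITION 3.4

With boundedly many role names, $R_d(A)$ is defined by a concept of bounded size. So tameness implies the condition.

Conversely, we prove $d$-tameness by induction on $d$. Choose $q$ such that the sets $R_d(A)$ shatter no $q$ individuals in any member of $\mathcal D$. Let $X$ be a set of $m$ individuals in an $s$-expansion of a member.

A *spider* on a $q$-element set $Q\subseteq X$ consists of a concept name $A$ that is not a color and, for each $a\in Q$, a path of length at most $d$ from $a$ to $A$ that avoids $X$ after its first vertex. Its *body* consists of $A$ and the path vertices outside $X$.

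No $Q$ has $2^q$ spiders with pairwise disjoint bodies. Otherwise, assign a different subset of $Q$ to each spider. Keep only the facts of the paths that start in the assigned subset, including their final concept facts, and delete all other facts. In the resulting member of $\mathcal D$, the sets $R_d(A)$ shatter $Q$.

For each $Q$, take a maximal family of spiders with disjoint bodies. Let $S$ consist of all these bodies, the set $X$, and the colors. Then $|S|=O(m^q)$. By maximality, every concept name outside $S$ is reached from fewer than $q$ members of $X$ by paths of length at most $d$ that avoid $S$ after their first vertex.

Now take $C\in\mathcal H_{s,d}$. At most $sq$ members of $X$ reach a concept name of $C$ outside $S$ in this way. At every other member of $X$, the value of $C$ is determined by two pieces of information:

- the concept $C$ with its concept names outside $S$ replaced by $\bot$;
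- the traces on $S$ of the subconcepts of $C$ that lie below a restriction.

To see this, evaluate $C$ from the top, and look up the trace whenever a role step enters $S$. At all other individuals visited, the replaced names are false.

The first piece has polynomially many possibilities in $m$. The second is empty if $d=0$, and otherwise has polynomially many possibilities by induction and Sauer's lemma. The exceptional individuals and their values also have polynomially many possibilities. So $\mathcal H_{s,d}$ has polynomially many traces on $X$, and cannot shatter $X$ when $m$ is large. □
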